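\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf A regularity threshold for privacy preserving consensus in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask whether agents that interact in continuous time can hide their initial states better than agents that exchange messages. The agents are ordinary differential equations with independent private random parameters and $C^2$ output masks. The network is strongly connected, its channels have neither delay nor noise, and the adversaries are passive. When the local Lipschitz constants of the vector fields have a locally integrable bound in time, the interaction across any cut can be simulated by a discrete-time protocol. An observer of all signals of an exact average consensus scheme then recovers almost every initial condition. For these systems we determine, on every network and for every family of coalitions, which analytic scalar functions with nonvanishing partial derivatives can be computed privately. The integrability condition is sharp. Without it, and already with H\"older vector fields of any exponent below one and unique solutions, every continuous function of bounded initial states can be computed exactly, with arbitrarily small leakage beyond the result, against all coalitions and with every transmitted signal public.
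\end{abstract}

\section{Introduction}

A consensus scheme is private when the agents of a network agree on a function of their initial states and learn nothing else about them. The problem has been approached in several ways, mostly for the average. Differential privacy protects against an observer of all communications, at the cost of converging to a perturbed value \cite{Nozari}. Encryption retains the exact value and extends to polynomials \cite{Hosseinalizadeh}, but rests on computational assumptions. Perturbations that cancel over time or across the network are exact and need no such assumptions \cite{Gupta,Mo,Rezazadeh}, but some of the transmitted signals must escape the adversary. For maxima and medians, lower bounds on what an observer of all signals learns are given in \cite{Yu}.

Altafini \cite{Altafini1,Altafini2} proposed to treat privacy as a property of a continuous-time system, in which each agent passes its state through a private, time-varying \emph{output mask}. In \cite{Altafini1} the vector field and the masked outputs are regarded as public, and the dynamical character of the computation is presented as essential. Yet that scheme too needs a condition on the neighborhoods which hides some output from each curious agent. In discrete time such a condition cannot be avoided, because independent private data remain independent given a public conversation \cite{Ahlswede,Maurer}. The proof of this fact is an induction on the messages. Coupled differential equations have no first message, so the argument does not apply to them.

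Our aim is to decide whether continuous-time interaction is itself a resource for privacy. We allow the agents arbitrary finite-dimensional dynamics with $C^2$ output masks, and we find that the answer depends on the regularity of the vector fields. Call a system \emph{regular} if its local Lipschitz constants are bounded by multiples of one locally integrable function of time. We show that a regular system which computes the exact average discloses almost every initial condition to an observer of all signals. Suppose instead that the Lipschitz constants may blow up near the integer times at any prescribed monotone nonintegrable rate, or that the vector fields need only be H\"older continuous. Then every continuous function on a compact box can be computed exactly and with arbitrarily small leakage, even if all signals are public and any number of agents collude passively. No keys are shared in advance, and the solutions are unique. No discrete-time algorithm can do this, even for the average.

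We also describe what regular systems can do when some channels are hidden. An analytic scalar function with nonvanishing partial derivatives can be computed with arbitrarily small leakage if and only if two conditions hold. First, the unobserved channels must connect the agents outside each coalition. Second, whenever two coalitions partition the network, one of them must be separable in the sense of Leontief \cite{Leontief}. If either condition fails, the leakage in total variation is at least $1/2$, and this constant is optimal. The same statement holds for discrete-time algorithms.

The negative results come from running the system with a little Gaussian noise inside the loop. When the system is regular and the noise grows fast enough in time, this is statistically almost the same as observing the noiseless system through noise, and it can be done by exchanging messages. The positive result comes from a singular loop that is in steady state from its first instant. The public signals show only the fixed point of the loop. Their density contains a Jacobian that couples the private gains of two agents, and this coupling yields oblivious transfer.

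Feedback loops with secret gains were proposed for key agreement by Kish \cite{Kish} and Liu \cite{Liu}. Bennett and Riedel \cite{Bennett} showed that Kish's scheme is broken by observing transients and propagation effects, and that classical electromagnetic signals cannot create a key across a perfectly monitored region. Our adversary sees the entire trajectories, but our channels, as in \cite{Altafini1}, have no delay. The positive result is therefore a theorem about this model, and we make no claim of physical security. As for the characterization, private computation without an honest majority is understood for Boolean functions \cite{ChorKushilevitz} and for two parties with finite inputs \cite{Kushilevitz}; see \cite{Agarwal,Kunzler} for other finite settings. In general, conditions obtained by splitting the agents into two groups are not sufficient \cite{ChorIshai}. For our class of functions they turn out to be sufficient. The connectivity condition is the one known for partial broadcast networks \cite{Franklin} and for averaging \cite{Gupta}.

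\section{Preliminaries}

All random variables take values in standard Borel spaces, and all maps are Borel. The total variation distance is $d(P,Q)=\sup_E|P(E)-Q(E)|$. We write $\sat(z)=\max(-1,\min(1,z))$.

In a \emph{two-party protocol} the parties hold data $\alpha$ and $\beta$, which include their private randomness. They alternately send an infinite sequence of messages, each a function of the sender's datum and of the earlier messages. We denote by $\tau_k$ the first $k$ messages and by $\tau$ the whole transcript. The first part of the following lemma is classical \cite{Ahlswede,Maurer}.

\begin{lemma}\label{lem:rect}
Let $\alpha$ and $\beta$ be independent. Then they are conditionally independent given $\tau_k$ and given $\tau$, and a message of one party does not change the conditional law of the datum of the other. Suppose further that $S=S(\alpha)$, $U=U(\beta)$, that $F$ is injective in its first argument, and that $F(S,U)$ is a.s.\ a function of $(\alpha,\tau)$ and also of $(\beta,\tau)$. Then $S$ is a.s.\ a function of $\tau$.
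\end{lemma}

\begin{proof}
Given $\tau_{k-1}$, the next message is a function of one datum. Conditioning a product law on it changes only that factor. This proves the claims for $\tau_k$, and martingale convergence gives the claim for $\tau$. Given $\tau$, the two expressions for $F(S,U)$ are independent and equal, hence constant. Thus $F$ is a.e.\ constant for the conditional law $\mu\otimes\nu$ of $(S,U)$. By Fubini's theorem and injectivity, $\mu$ is a point mass.
\end{proof}

We use four known results.

\begin{description}
\item[F1] (Merging \cite{Blackwell}.) Let $R\ll P$ be laws of a pair $(\Xi,\tau)$. Then $R$-a.s.\ the conditional law of $\Xi$ given $\tau_k$ under $R$ is absolutely continuous with respect to the one under $P$. If $\Xi$ is $P$-a.s.\ a function of $\tau$, the distance between these two conditional laws tends to $0$, $R$-a.s.

\item[F2] (Hirt and Maurer \cite{Hirt}.) Let the agents be pairwise joined by private channels, and consider a family of coalitions no two of which cover all agents. Every function of finite-valued inputs can be computed without error, with a fixed finite schedule of one-bit messages, so that the law of the view of each coalition in the family depends only on its inputs and on the output.

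\item[F3] (Completeness of oblivious transfer \cite{GMW,GV,Beaver}.) An \emph{OT correlation} gives one agent two independent uniform bits $a_0,a_1$, and gives another an independent uniform index $o\in\{0,1\}$ together with $a_o$. If each ordered pair of agents also has sufficiently many independent OT correlations, the conclusion of F2 holds for the family of all coalitions.

\item[F4] (Modular decomposition \cite{Ehrenfeucht}.) Color the edges of the complete graph on a finite set $V$. A nonempty set $M$ is a \emph{module} if, for each $k\notin M$, all edges from $k$ to $M$ have the same color. It is \emph{strong} if every module contains it, is contained in it, or is disjoint from it. The strong modules form a tree under inclusion, with root $V$ and the singletons as leaves. Call a node \emph{complete} if it has at least three children and all edges between distinct children have the same color. Then every module that is not strong is a union of children of a complete node.
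\end{description}

\section{Problem formulation}

Consider a set $V=\{1,\dots,n\}$ of agents, $n\ge2$, and a finite set $\cE$ of channels. A channel $e$ has one sender and one or more receivers, which together form the set $V_e$. This covers both point-to-point links and broadcast to the neighbors. The digraph from senders to receivers is assumed strongly connected. The initial condition $x_o$ lies in a product $X=X_1\times\dots\times X_n$ of nondegenerate compact intervals, and the agents must agree on $F(x_o)$ for a given $F:X\to\R$.

\subsection{Masked systems}

Agent $i$ draws a private parameter $\pi_i$, which may encode the functional form of its mask. The $\pi_i$ are independent, and their laws are public and do not depend on $x_o$. Put $\theta_i=(x_{o,i},\pi_i)$. The agent has a finite-dimensional state $\xi_i$ with first component $x_i$, and each channel carries a finite-dimensional signal $y_e$. A \emph{masked system} is
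\begin{equation}\label{eq:sys}
\begin{aligned}
\dot\xi_i&=f_i(t,\xi_i,y_{\mathcal N_i},\theta_i), &\qquad& \xi_i(0)=(x_{o,i},0,\dots,0),\\
y_e&=h_e(t,\xi_i,\theta_i) && \text{for each $e$ with sender $i$},
\end{aligned}
\end{equation}
where $y_{\mathcal N_i}$ collects the signals received by $i$. The following assumption is always in force.

\begin{assumption}\label{ass}
There is a locally integrable function $m(t)\ge1$ such that, for every $\theta$: each $h_e$ is $C^2$ in $(t,\xi_i)$; each $f_i$ is continuous in $(\xi_i,y)$ and satisfies $|f_i|\le c\,m(t)$ on compact sets; and \eqref{eq:sys} has a unique absolutely continuous solution, defined on $[0,\infty)$. The constant $c$ may depend on $\theta$ and on the compact set.
\end{assumption}

\begin{definition}
The system \eqref{eq:sys} is \emph{regular} if $m$ can be chosen so that, in addition, each $f_i$ is Lipschitz in $(\xi_i,y)$ on compact sets with constant $c\,m(t)$. It \emph{computes} $F$ if, for every $x_o\in X$, almost surely $x_i(t)\to F(x_o)$ for all $i$.
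\end{definition}

For comparison, in a \emph{discrete-time algorithm} a prescribed channel carries a message at each step. The message and the sender's current estimate are arbitrary functions of $\theta_i$ and of the messages received so far. The algorithm computes $F$ if the estimates converge a.s.\ to $F(x_o)$.

The possible adversaries form a nonempty family $\cA$ of proper subsets of $V$, closed under taking subsets. A coalition $C\in\cA$ follows the prescribed dynamics and observes a set $\cE_C$ of channels, which contains every $e$ with $V_e\cap C\ne\emptyset$. Its \emph{view} consists of $(\theta_i)_{i\in C}$ and of the entire signals $(y_e)_{e\in\cE_C}$. The empty coalition represents an external eavesdropper.

\begin{definition}
The \emph{leakage} of a system or algorithm computing $F$ is the supremum of the distance between the laws of the view of $C$ at $x_o$ and at $x_o'$, over all $C\in\cA$ and all $x_o,x_o'\in X$ that agree on $C$ and satisfy $F(x_o)=F(x_o')$.
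\end{definition}

\subsection{Examples of masked systems}\label{sec:examples}

A \emph{slot} is an interval between consecutive integers, and $s\in[0,1]$ denotes the time elapsed in the slot. Fix a smooth pulse $\Gamma$ that is positive on $(0,1)$, vanishes elsewhere, and has integral $1$.

\paragraph{Vanishing affine mask}
The system $\dot x=-Ly$, $y_i=(1+\phi_ie^{-\sigma_it})(x_i+\gamma_ie^{-\delta_it})$ of \cite{Altafini1} is regular, with $m=1$.

\paragraph{Digital mask}
Every discrete-time algorithm with one-bit messages is realized by a smooth masked system. Each member of $V_e$ keeps a register $\zeta$ with $\dot\zeta=y_e$. The $k$-th bit is sent in a slot of its own as
\[
y_e=2^{-k}\,\Gamma(s)\,\mathsf m_k(\xi_i,\theta_i).
\]
At the start of that slot the registers of agent $i$ are multiples of $2^{1-k}$ that encode the bits it has seen. During the slot they grow by at most $2^{-k}$. Different histories thus correspond to finitely many disjoint closed boxes. We take $\mathsf m_k$ to be a smooth function of the registers, with values in $[0,1]$, equal on each box to the prescribed bit. The registers remain in $[0,1]$, and the signals and the bits determine each other.

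An estimate $\hat F$ is read from the registers in the same way. It is applied in a separate slot by $\dot x_i=\Gamma(s)(\hat F-x_i)$, which maps $x_i$ to $e^{-1}x_i+(1-e^{-1})\hat F$. If the estimates converge, $x_i(t)$ has the same limit.

\paragraph{Singular terms}
A \emph{ramp} is a continuous increasing $\sigma:[0,1]\to[0,1]$ that is $C^1$ on $(0,1]$, with $\sigma(0)=0$ and $\sigma(1)=1$. We shall use vector fields containing terms
\begin{equation}\label{eq:sing}
\dot\sigma(s)\,\phi\big(z/\sigma(s)\big),\qquad |\phi|\le1,\quad \phi\ \text{1-Lipschitz},
\end{equation}
and their time reversals. A change of $z$ by $r$ changes \eqref{eq:sing} by at most $\dot\sigma\min(2,r/\sigma)$. One such term is the \emph{reset}
\[
\dot z=-\dot\sigma(1-s)\sat\big(z/\sigma(1-s)\big).
\]
It is locally Lipschitz for $s<1$. For $|z(0)|\le1$ its only solution is $z(0)\sigma(1-s)$, which vanishes at the end of the slot.

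\subsection{Regular systems and two-party protocols}

A \emph{cut} is a partition of $V$ into nonempty sets $A,B$. Let $Y=(Y_A,Y_B)$ collect the signals of the channels for which $V_e$ meets both sides, grouped by the side of the sender. For a discrete-time algorithm, $Y$ is the transcript of a two-party protocol. For a regular system, it is nearly equivalent to one.

\begin{proposition}\label{prop:sim}
Let a regular masked system compute $F$. Fix a cut, a probability law for $x_o$, and $\epsilon>0$. There are a Markov kernel $\cK$ and a two-party protocol, whose data are $\theta_A$ and $\theta_B$ together with independent private noise, such that:
\begin{enumerate}
\item each party can a.s.\ compute $F(x_o)$ from its datum and $\tau$;
\item $\E\, d\big(\mathrm{Law}(\tau\mid\theta),\,\cK(Y)\big)\le\epsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
After substituting the signals sent from within $A$, this side obeys
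\[
\dot\xi_A=f_A(t,\xi_A,Y_B),\qquad Y_A=h_A(t,\xi_A),\qquad \dot Y_A=g_A(t,\xi_A,Y_B),
\]
where $g_A=\partial_th_A+(\partial_\xi h_A)f_A$. The same holds for $B$. Since $h_A$ is $C^2$, both $f_A$ and $g_A$ have local bounds and local Lipschitz constants $c\,m(t)$. Taking $\int_0^tm$ as the new time, we may assume that these bounds are constant on compact sets. Below, $c$ denotes constants that may depend on $\theta$ and $T$ but not on $\lambda$.

Fix $T,\lambda\ge1$ and put
\[
\delta=e^{-2\lambda T},\qquad N=\lceil T/\delta\rceil,\qquad \Delta=T/N,\qquad t_k=k\Delta .
\]
Let $W_k$ be the value at time $e^{2\lambda t_k}$ of a standard Brownian motion with the dimension of $Y$. Each party generates the components that correspond to its own signals. Define the noisy observation
\[
Z_k=Y(t_k)+\delta W_k,\qquad k=0,\dots,N.
\]
For a sequence $z=(z_0,\dots,z_N)$, let $\tilde Y_A[z]$ be the output of side $A$ when its input is held at the $B$-part of $z_k$ on $[t_k,t_{k+1})$. Set this output to zero after a possible explosion time. Define $\tilde Y_B[z]$ in the same way. As $\tilde Y[z](t_k)$ depends only on $z_0,\dots,z_{k-1}$, the recursion
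\[
\tilde Z_k=\tilde Y[\tilde Z](t_k)+\delta W_k
\]
is a finite two-party protocol. We claim that, for fixed $\theta$ and $T$, the distance between the laws of $Z$ and $\tilde Z$ tends to $0$ as $\lambda\to\infty$.

The variables $Z_0$ and $\tilde Z_0$ have the same law. Under both laws, given $z_0,\dots,z_k$, the next increment is Gaussian with covariance $\delta^2v_kI$, where
\[
v_k=e^{2\lambda t_{k+1}}-e^{2\lambda t_k}\ge2\lambda\Delta e^{2\lambda t_k}.
\]
The two means differ by the increment $D_k(z)$ of $\tilde Y[z]-Y$ over $[t_k,t_{k+1}]$. Hence the logarithm of the likelihood ratio, evaluated at $Z$, is
\[
\Lambda=\sum_{k<N}\Big\langle q_k,\frac{W_{k+1}-W_k}{\sqrt{v_k}}\Big\rangle-\frac12\sum_{k<N}|q_k|^2,
\qquad q_k=\frac{D_k(Z)}{\delta\sqrt{v_k}} .
\]
Let $W_k^*=1+\max_{j\le k}|W_j|$. Doob's inequality gives $\E(W_k^*)^2\le ce^{2\lambda t_k}$, with $c$ depending only on the dimension. In particular
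\begin{equation}\label{eq:noise}
\E(\delta W_N^*)^2\le ce^{-2\lambda T}.
\end{equation}
Since $Y$ is Lipschitz on $[0,T]$ and $\Delta\le\delta$, the held input differs from $Y$ by at most $c\delta W_k^*$ on $[0,t_{k+1})$. Consider the event that $\delta W_N^*$ is below a sufficiently small constant, whose probability tends to $1$. On it, Gronwall's inequality keeps the perturbed states within distance $1$ of the true ones, and within $c\delta W_k^*$ up to time $t_{k+1}$. Integrating the difference of the values of $g_A$ and $g_B$ gives $|D_k(Z)|\le c\Delta\delta W_k^*$. Therefore, on this event,
\[
\sum_{k<N}|q_k|^2\le\frac c\lambda\sum_{k<N}\Delta\,e^{-2\lambda t_k}(W_k^*)^2 .
\]
The right-hand side has expectation at most $c/\lambda$, so $\sum|q_k|^2\to0$ in probability. This sum is the predictable quadratic variation of the martingale part of $\Lambda$. Stopping just before it exceeds a small level shows that $\Lambda\to0$ in probability. The distance between the two laws is $\E(1-e^\Lambda)^+$, and the claim follows.

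Now run this finite protocol for $T=1,2,\dots$ in succession, with the same $\theta$ and fresh noise. By dominated convergence we can choose $\lambda_T\ge T$ so that the expected distance in block $T$ is at most $\epsilon2^{-T}$. Let $\cK(Y)$ be the law of the corresponding sequence of noisy observations. This gives statement 2.

For almost every $\theta$ the distances are summable. Couple each block optimally with its noisy observation. By the Borel--Cantelli lemma, all but finitely many blocks coincide with their observations. By \eqref{eq:noise}, the step functions defined by these observations converge a.s.\ to $Y$, locally uniformly. Thus $Y$ is a.s.\ a function of $\tau$. Each party can integrate its own equations with input $Y$ and take the limit of $x_i(t)$, which gives statement 1.
\end{proof}

\begin{proposition}\label{prop:disclose}
Let a regular masked system or a discrete-time algorithm compute a function $F$ that is strictly monotone in each variable. Fix a cut and $i\in A$. Let $x_o$ have independent components, those in $A\setminus\{i\}$ being deterministic. Then $x_{o,i}$ is a.s.\ a function of $Y$. In particular, for any law with independent components, $x_o$ is a.s.\ a function of $(y_e)_{e\in\cE}$.
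\end{proposition}

\begin{proof}
In discrete time this is Lemma~\ref{lem:rect}. For a regular system, apply that lemma to the protocol of Proposition~\ref{prop:sim}, obtaining $x_{o,i}=\psi(\tau)$ a.s. Applying $\psi$ to a sample of $\cK(Y)$ returns $x_{o,i}$ with probability at least $1-\epsilon$. Hence the largest atom of the conditional law of $x_{o,i}$ given $Y$ has expected mass at least $1-\epsilon$. As $\epsilon$ is arbitrary, that law is a.s.\ a point mass. For the last statement take $A=\{i\}$ for each $i$.
\end{proof}

\section{Privacy-preserving consensus over public channels}

The regularity assumption in Proposition~\ref{prop:disclose} is not an artifact of its proof.

\begin{theorem}\label{thm:public}
Let $F:X\to\R$ be continuous and $\epsilon>0$. Let $\cA$ consist of all proper subsets of $V$, each observing all channels. Then there is a masked system, with smooth output masks, that computes $F$ with leakage at most $\epsilon$. It can be chosen to satisfy either one of the following requirements.
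\begin{enumerate}
\item[(a)] Given a continuous nonincreasing $\ell:(0,1]\to(0,\infty)$ with $\int_0^1\ell=\infty$, the $f_i$ are Lipschitz in $(\xi_i,y)$ on compact sets with constant $c\,\ell(\dist(t,\Z))$ for $t\notin\Z$.
\item[(b)] Given a continuous, concave, increasing $\omega$ with $\omega(0)=0$ and $\int_0^1dr/\omega(r)<\infty$, the $f_i$ are continuous in $(t,\xi_i,y)$ and have modulus of continuity $c\,\omega$ in $(\xi_i,y)$ on compact sets. This includes $\omega(r)=r^\nu$ for every $\nu\in(0,1)$.
\end{enumerate}
\end{theorem}

The construction is based on the following loop. Fix a ramp $\sigma$, a number $\kappa\in(0,1)$ and two agents $i\ne j$. Agent $i$ draws $a$ uniformly from $\{-1,1\}$ and $\gamma$ uniformly from $[-2,2]$. Agent $j$ draws $b\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$ and $\gamma'$ uniformly from $[-2,2]$. All four variables are independent. Choose a closed walk
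\[
i=i_0\to\dots\to i_l=j\to\dots\to i_p=i .
\]
For $0\le r<p$, agent $i_r$ holds a state $z_r$ and sends it to $i_{r+1}$ on a dedicated coordinate of a channel. During one slot, with indices modulo $p$,
\begin{equation}\label{eq:loop}
\dot z_r=\dot\sigma(s)\,\phi_r\big(z_{r-1}/\sigma(s)\big),\qquad z_r(0)=0,
\end{equation}
where $\phi_0(w)=\sat(\gamma-\kappa aw)$, $\phi_l(w)=\sat(\gamma'+bw)$, and $\phi_r=\sat$ for the other $r$.

\begin{lemma}\label{lem:loop}
The equations $u=\sat(\gamma-\kappa av)$, $v=\sat(\gamma'+bu)$ have a unique solution. The unique solution of \eqref{eq:loop} is $z_r=u\sigma$ for $r<l$ and $z_r=v\sigma$ for $r\ge l$. The event $E=\{|u|<1,\,|v|<1\}$ has probability $1/4$. Given $E$, the pair $(a,b)$ is independent of $(u,v)$ and has law
\begin{equation}\label{eq:post}
\Prob(a)\,\Prob(b)\,(1+\kappa ab).
\end{equation}
\end{lemma}

\begin{proof}
The map $\phi_0\circ\phi_l$ is a contraction, which gives $(u,v)$. Substitution shows that the stated functions solve \eqref{eq:loop}. Every solution satisfies $|z_r|\le\sigma$. So for two solutions $z,z'$ the numbers $d_r=\sup_{s>0}|z_r-z_r'|/\sigma$ are finite. Integrating \eqref{eq:loop} gives $d_r\le\mathrm{Lip}(\phi_r)\,d_{r-1}$. Going around the loop yields $d_r\le\kappa d_r$, hence $z=z'$.

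For fixed $(a,b)$, the event $E$ consists of the points
\begin{equation}\label{eq:gamma}
(\gamma,\gamma')=(u+\kappa av,\ v-bu),\qquad (u,v)\in(-1,1)^2 .
\end{equation}
This linear map has determinant $1+\kappa ab>0$, and its image lies in $(-2,2)^2$. Hence on $E$ the joint density of $(a,b,u,v)$ is $\Prob(a)\Prob(b)(1+\kappa ab)/16$. The remaining claims follow from $\E[ab]=0$.
\end{proof}

At $\kappa=1$ the law \eqref{eq:post} is that of an erasure channel: $a$ is uniform and, independently of $a$, either $b=a$ or $b=0$ with equal probabilities. Agent $j$ thus learns the bit of agent $i$ half of the time, agent $i$ does not know when this happens, and the public signals say nothing about either.

\begin{proof}[Proof of Theorem~\ref{thm:public}]
The system runs in stages. We describe a stage with tolerance $\epsilon'$.

\emph{A finite computation.} Each agent rounds $x_{o,i}$ to a point $\tilde x_i$ of a finite grid, fine enough that $|F(\tilde x)-F(x_o)|\le\Delta$. It also draws $r_i$ uniformly from $\{1,\dots,N\}$. The stage computes
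\begin{equation}\label{eq:finite}
\lfloor F(\tilde x)/\Delta\rfloor+r_1+\dots+r_n .
\end{equation}
Multiplied by $\Delta$, this estimates $F(x_o)$ within $(2+nN)\Delta$. If $F(x_o)=F(x_o')$, the two integer parts differ by at most $2$. Then, even given all the $r_i$ but one, the two laws of \eqref{eq:finite} are within distance $2/N$. This way of hiding rounding errors is taken from \cite{Feigenbaum}. Choose $N$ and then $\Delta$ so that both bounds are at most $\epsilon'$. By F3, the value \eqref{eq:finite} can be computed privately against all coalitions from finitely many OT correlations and private bits.

\emph{Generating the correlations.} Each ordered pair of agents runs the loop $R$ times with fresh parameters. After each run the states $z_r$ are frozen, and the two agents send the flags $\chi(z_0)=\chi(u)$ and $\chi(z_l)=\chi(v)$ as bits of a digital mask, on separate coordinates of the channels. Here $\chi$ is smooth with values in $[0,1]$, equal to $1$ on $[-1+\eta,1-\eta]$ and to $0$ outside $(-1,1)$. The flags are forwarded to all agents, and the $z_r$ are reset. A run is \emph{successful} if both flags equal $1$.

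Consider first an ideal experiment. In it the flags are the indicators of $|u|<1$ and $|v|<1$. Moreover, given $E$, the pair $(a,b)$ has the erasure law, independently of $(u,v)$, and $(\gamma,\gamma')$ is given by \eqref{eq:gamma}.

Group the successful runs of $(i,j)$ into consecutive pairs. Agent $j$ announces the pairs in which exactly one of its two values of $b$ is nonzero. Each announced pair is an OT correlation, the index $o$ being the position of the nonzero value; this is the usual reduction \cite{Crepeau}. Condition on all the values $(u,v)$, on the announcements, and on all parameters of the runs outside the announced pairs. By Lemma~\ref{lem:loop}, the announced pairs are still independent OT correlations. By \eqref{eq:gamma}, the parameters $\gamma,\gamma'$ of those runs give their owners no further information.

Announcing the index $o$ of an OT correlation turns it into a secret key bit $a_o$, and one-time pads with such bits provide the private channels. Choose $R$ so that the correlations suffice except with probability $\epsilon'$. If they do not suffice, the agents send only zeros for the rest of the stage and use the estimate $0$. This event does not depend on $x_o$. Otherwise they compute \eqref{eq:finite}. By F3, the ideal stage has leakage at most $\epsilon'$.

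The law \eqref{eq:post} tends to the erasure law as $\kappa\to1$. For fixed $\kappa$, the probability that $|u|$ or $|v|$ lies in $(1-\eta,1)$ tends to $0$ with $\eta$. Since $R$ is already fixed, we can choose $\kappa$ and then $\eta$ so that the real and ideal stages can be coupled to agree except with probability $\epsilon'$. The real stage therefore has leakage at most $3\epsilon'$. Its estimates are within $\epsilon'$ of $F(x_o)$ except with probability $2\epsilon'$.

\emph{Concatenation.} At the end of the stage each agent applies its estimate to $x_i$ and resets its registers, and the numbering of the bits restarts. The registers lie in $[0,1]$ whatever the flags were, so the reset always succeeds. Solutions are unique in each slot, by Lemma~\ref{lem:loop} and Section~\ref{sec:examples}. The states $x_i$ affect nothing else, so for fixed $x_o$ the stages are independent. Use $\epsilon'=\epsilon2^{-k}/3$ in stage $k$. The total leakage is then at most $\epsilon$. By the Borel--Cantelli lemma the estimates converge a.s.\ to $F(x_o)$, and so do the $x_i(t)$.

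\emph{Regularity.} The masks are smooth. The vector fields are sums of smooth functions and of terms \eqref{eq:sing} or their time reversals. Assumption~\ref{ass} holds because $\dot\sigma$ is integrable. For (a), take $\sigma(s)=\exp(-\int_s^1\ell)$, so that $\dot\sigma/\sigma=\ell$. For (b), put $c_\omega=\int_0^1dr/\omega(r)$ and define $\sigma$ by
\[
\int_0^{\sigma(s)}\frac{dr}{\omega(r)}=c_\omega\int_0^s\Gamma .
\]
Then $\dot\sigma=c_\omega\Gamma\,\omega(\sigma)$ vanishes at both ends of the slot, so the vector fields are continuous. Concavity and monotonicity give $\omega(\sigma)\min(2,r/\sigma)\le2\omega(r)$, which is the required modulus for the singular terms. Concavity also gives $r\le c\,\omega(r)$ for bounded $r$, which covers the smooth terms.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\ell:(0,1]\to(0,\infty)$ be continuous and nonincreasing. Consider the masked systems that compute the average and have Lipschitz constants $c\,\ell(\dist(t,\Z))$ on compact sets, in the presence of an eavesdropper on all channels. If $\int_0^1\ell<\infty$, they all have leakage $1$. If $\int_0^1\ell=\infty$, the infimum of their leakages is $0$.
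\end{corollary}

\begin{proof}
In the first case the system is regular. By Proposition~\ref{prop:disclose}, one estimator recovers $x_o$ a.s.\ for Lebesgue almost every $x_o$. By Fubini's theorem two such points have the same average, and their views are mutually singular. The second case is Theorem~\ref{thm:public}(a).
\end{proof}

\begin{remark}
If all channels have a fixed positive delay, pieces of trajectories can be regarded as messages of a discrete-time algorithm, and Proposition~\ref{prop:disclose} applies. Theorem~\ref{thm:public} therefore depends on the coupling being instantaneous. Its masks also use auxiliary states and vector signals, and they are not vanishing masks in the sense of \cite{Altafini1}.
\end{remark}

\section{Privacy-preserving consensus with regular dynamics}

Regular systems must rely on hidden channels. We now determine how far these suffice. Throughout this section, $F$ is real analytic on a neighborhood of $X$, and its partial derivatives $F_i$ do not vanish on $X$. After reflecting coordinates we may assume $F_i>0$. For $i\ne j$ put $\rho_{ij}=F_{ij}/(F_iF_j)$. For distinct $i,j,k$,
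\begin{equation}\label{eq:rho}
\partial_k\log(F_i/F_j)=F_k\,(\rho_{ik}-\rho_{jk}).
\end{equation}
A set $M\subseteq V$ is \emph{separable} \cite{Leontief} if $\rho_{ik}\equiv\rho_{jk}$ for all $i,j\in M$ and $k\notin M$. As we recall below, $F$ then depends on $x_M$ through a single scalar.

\begin{theorem}\label{thm:char}
For $F$ as above, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, a smooth masked system computes $F$ with leakage at most $\epsilon$.
\item[(ii)] Some regular masked system or discrete-time algorithm computes $F$ with leakage less than $1/2$.
\item[(iii)] Both of the following hold:
\begin{enumerate}
\item[C1:] for every $C\in\cA$, the sets $V_e$ with $e\notin\cE_C$ form a connected hypergraph on $V\setminus C$;
\item[C2:] if $A$ and $V\setminus A$ both belong to $\cA$, then one of them is separable.
\end{enumerate}
\end{enumerate}
\end{theorem}

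We need one lemma for each direction.

\begin{lemma}\label{lem:static}
Let $Q=I\times J$ be a compact rectangle, and let $H,K\in C^1(Q)$ have nowhere vanishing partial derivatives. There is $\epsilon_0>0$ with the following property. If $(S,U)$ is a random point of $Q$ with atomless marginals, then one of the pairs
\[
\Xi_0=(S,U),\qquad \Xi_1=(H(S,U),U),\qquad \Xi_2=(S,K(S,U))
\]
has a law at distance at least $\epsilon_0$ from every product law.
\end{lemma}

\begin{proof}
Suppose that all three laws are within $\epsilon$ of product laws. Replace the law of $(S,U)$ by the product of its marginals, which changes it by at most $3\epsilon$. Now $S$ and $U$ are independent, and $\Xi_1,\Xi_2$ are within $4\epsilon$ of product laws.

Let $w_S,w_U>0$ be the lengths of the shortest intervals of probability $1/2$ for $S$ and $U$. Exchanging the roles of $H$ and $K$ if necessary, assume $w_S\le w_U$. Reflecting the variables, assume that $H$ is increasing in both, and put $L=\max H_s/\min H_u$. Let $q_1<q_3$ be lower and upper quartiles of $U$, so that $q_3-q_1\ge w_U$. For every $z$,
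\[
\begin{aligned}
\Prob\big(H(S,q_1)\le z<H(S,q_3)\big)
&\le\Prob\big(H(S,U)\le z\mid U\le q_1\big)-\Prob\big(H(S,U)\le z\mid U\ge q_3\big)\\
&\le64\epsilon .
\end{aligned}
\]
The last step holds because $\Xi_1$ is within $4\epsilon$ of a product law and both conditioning events have probability $1/4$.

Let $[s_1,s_2]\subseteq I$ have length less than $w_U/L$. With $z=H(s_2,q_1)$, every $s$ in this interval satisfies $H(s,q_1)\le z<H(s,q_3)$. So the interval has probability at most $64\epsilon$. An interval of length $w_S$ is covered by $\lfloor L\rfloor+1$ such intervals. Hence $1/2\le64\epsilon(L+1)$, which bounds $\epsilon$ from below.
\end{proof}

The tree in the next lemma is Gorman's utility tree \cite{Gorman}. We derive it from F4 in the form that we need.

\begin{lemma}\label{lem:formula}
The function $F$ is computed by a formula whose leaves are smooth functions of single variables and whose gates are sums or smooth \emph{general gates}. With each general gate one can associate a partition of $V$ into \emph{blocks} so that:
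\begin{enumerate}
\item if $V\setminus C$ lies in one block, then $x_C$ and $F(x)$ determine the inputs of the gate;
\item for every separable set, either the set or its complement lies in one block.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that two smooth functions on a box, with positive partial derivatives and parallel gradients, are functions of each other. Indeed, take two distinct points on a level set of the first function. One coordinate is smaller at the first point and another is larger. Follow the level curve in these two coordinates until one of them agrees with the second point, and repeat. The second function is constant along the resulting path. Restriction to the diagonal of the box shows that the relation between the two functions is smooth and has positive derivative.

Color the edge $ij$ by the function $\rho_{ij}$. The modules are then the nonempty separable sets. Fix $\bar x\in X$ and put $g_M(x_M)=F(x_M,\bar x_{V\setminus M})$. For a module $M$, equation \eqref{eq:rho} and the preceding remark show that $F$ depends on $x_M$ only through $g_M$, and is strictly increasing in it. At a node $M$ of the tree in F4, with children $M_1,\dots,M_k$, we therefore have
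\[
g_M=G(g_{M_1},\dots,g_{M_k}).
\]
Restricting each $x_{M_p}$ to the diagonal of its box shows that $G$ is smooth with positive partial derivatives. If $M$ is not complete, take $G$ as a general gate, with blocks $V\setminus M,M_1,\dots,M_k$.

Suppose that $M$ is complete. By \eqref{eq:rho}, $\vartheta_{pq}=\log(G_p/G_q)$ depends only on the arguments $w_p,w_q$ of $G$. For distinct $p,q,r$ we have $\vartheta_{pq}=\vartheta_{pr}-\vartheta_{qr}$, hence $\partial_p\vartheta_{pq}=\partial_p\vartheta_{pr}$. This derivative is thus a function $\lambda_p'(w_p)$ of $w_p$ alone, the same for all $q$. Normalize $\lambda_p$ to equal $\log G_p$ at one fixed point. Then $\vartheta_{pq}=\lambda_p-\lambda_q$, so that
\begin{equation}\label{eq:additive}
G=\phi\Big(\sum_p\psi_p(w_p)\Big),\qquad \psi_p'=e^{\lambda_p}.
\end{equation}
Use a sum gate, the general gates $\psi_p$ with blocks $M_p,V\setminus M_p$, and the general gate $\phi$ with blocks $M,V\setminus M$.

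For statement 1, each input of a general gate is a strictly increasing function of some $g_{M'}$, where $M'$ is a block. If $M'\subseteq C$, then $x_C$ determines it. Otherwise $V\setminus C\subseteq M'$, and $x_C$ and $F(x)$ determine it by strict monotonicity.

For statement 2, take a gate attached to the strong module $M$. A module that is disjoint from $M$ lies in the block $V\setminus M$. If a module contains $M$, its complement lies in that block. Every other module is a proper subset of $M$, which settles the unary gates. If $M$ is not complete, such a module lies in one child by F4, which settles the remaining gates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Smooth systems are regular, so (i) implies (ii).

\medskip\noindent\emph{(ii) implies C1.} Suppose that $V\setminus C$ splits into nonempty sets $V_1,V_2$ such that no unobserved channel meets both. For the cut $A=V_1\cup C$, $B=V_2$, the coalition $C$ observes $Y$. Pick $i\in V_1$ and $j\in V_2$. Let $(x_{o,i},x_{o,j})$ be uniform and fix the other components. By Proposition~\ref{prop:disclose}, one function of $Y$ equals $x_{o,i}$ a.s.\ for almost every such initial condition. Applying Fubini's theorem in the coordinates $(x_i,F)$, we find two of these initial conditions with the same value of $F$ and different $x_{o,i}$. So the leakage is $1$.

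\medskip\noindent\emph{(ii) implies C2.} Suppose that $A$ and $B=V\setminus A$ belong to $\cA$ and that neither is separable. The array of functions $(\rho_{ij})_{i\in A,j\in B}$ then has a nonconstant column $q$ and a nonconstant row $p$. So there are $i\in A$ and $j\in B$ with $\rho_{iq}\not\equiv\rho_{pq}$ and $\rho_{pj}\not\equiv\rho_{pq}$. By analyticity, both differences are nonzero at some interior point of $X$.

Write $(s,a,u,b)=(x_p,x_i,x_q,x_j)$, and freeze all variables except $s$ and $u$ at that point. By \eqref{eq:rho}, $\partial_u(F_a/F_s)$ and $\partial_s(F_b/F_u)$ are nonzero there. For small $\eta>0$ define $H(s,u)$ and $K(s,u)$ by
\[
F(H,a+\eta,u,b)=F(s,a,u,b)=F(s,a,K,b+\eta).
\]
In the $C^1$ norm, $H=s-\eta F_a/F_s+O(\eta^2)$ and $K=u-\eta F_b/F_u+O(\eta^2)$. We can therefore fix $\eta$ and a small rectangle $Q$ on which Lemma~\ref{lem:static} applies.

Let $(S,U)$ be uniform on $Q$, and consider three experiments $r=0,1,2$, with initial conditions
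\[
(S,a,U,b),\qquad (H(S,U),a+\eta,U,b),\qquad (S,a,K(S,U),b+\eta).
\]
In experiment $r$ the pair $(x_{o,p},x_{o,q})$ equals $\Xi_r$. In the \emph{reference} version of experiment $r$ this pair is instead uniform on $X_p\times X_q$. Take any two-party protocol across the cut in which both parties a.s.\ compute $F$ in all six experiments. Let $P_r$ be the law of $(S,U,\tau)$ in experiment $r$. We show that
\begin{equation}\label{eq:half}
d(P_0,P_1)+d(P_0,P_2)\ge1 .
\end{equation}

Suppose that some probability law $R$ is absolutely continuous with respect to all three $P_r$. Let $R_k$ be the conditional law of $(S,U)$ given $\tau_k$ under $R$. Under $R$, the law of $(\Xi_r,\tau)$ is absolutely continuous with respect to its law in the $r$-th reference experiment. In that experiment, by Lemma~\ref{lem:rect}, the pair has a product law given $\tau_k$ and is a.s.\ a function of $\tau$. By F1, the following hold $R$-a.s.\ for $r=0,1,2$:
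\begin{enumerate}
\item[($*$)] the law of $\Xi_r$ under $R_k$ is absolutely continuous with respect to a product law, and its distance from that product law tends to $0$ as $k\to\infty$.
\end{enumerate}

We claim that $R_k$ a.s.\ has atomless marginals. This is clear for $k=0$. Assume it for $k-1$, and suppose that $A$ sends message $k$. By Lemma~\ref{lem:rect} and F1, each atom of $U$ under $R_k$ is an atom of the conditional law of $U$ given $\tau_{k-1}$ in reference experiment $0$. These atoms form a countable set determined by $\tau_{k-1}$, which $U$ avoids $R$-a.s.\ by the induction hypothesis. So $U$ is atomless under $R_k$.

If $R_k(S=s)>0$, then $\Xi_1$ charges the graph $\{(H(s,u),u)\}$ of an injective function. The restriction of a product law to such a graph is carried by countably many points. By ($*$), $U$ would then have an atom, which is impossible. If $B$ sends the message, the same argument applies with $K$ and $\Xi_2$. This proves the claim.

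For large $k$, the claim and ($*$) contradict Lemma~\ref{lem:static}. Hence no such $R$ exists, and the densities $p_r$ of the $P_r$ with respect to their sum satisfy $\min(p_0,p_1,p_2)=0$ a.e. Then $\min(p_0,p_1)+\min(p_0,p_2)\le p_0$, and integration gives \eqref{eq:half}.

Both $A$ and $B$ observe $Y$. The initial conditions of experiments $0$ and $1$ agree on $B$ and have the same value of $F$. Those of experiments $0$ and $2$ agree on $A$ and have the same value of $F$. For a discrete-time algorithm we take $\tau=Y$, and each distance in \eqref{eq:half} is at most the leakage. For a regular system we apply Proposition~\ref{prop:sim} to the uniform mixture of the six laws of $x_o$. Each distance is then at most the leakage plus $12\epsilon$, where $\epsilon$ is arbitrary. In both cases the leakage is at least $1/2$.

\medskip\noindent\emph{(iii) implies (i).} For each $\epsilon'>0$ we construct an algorithm with a fixed finite schedule of bits, whose estimate is within $\epsilon'$ of $F(x_o)$ and whose leakage is at most $\epsilon'$. Running these algorithms independently for $\epsilon'=\epsilon2^{-k}$, $k\ge1$, through a digital mask proves (i). All arithmetic is modulo a large integer, and to \emph{publish} means to forward to all agents.

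\emph{Private channels.} For each channel $e$ and each of its receivers $j$, the sender transmits a fresh uniform number on $e$. The sender adds this number to a total of its own, and $j$ subtracts it from its total. The resulting totals $z_i$ sum to zero. By C1, the numbers hidden from a coalition $C$ label the edges of a connected graph on $V\setminus C$. Hence, given what $C$ sees, $(z_i)_{i\notin C}$ is uniform subject to the value of its sum.

To send $w$ privately from $i$ to $j$, generate fresh totals. Agent $i$ publishes $z_i+w$, every agent $l\ne i,j$ publishes $z_l$, and $j$ adds $z_j$ to the published values. What $C$ sees can be generated from $w$, and its law does not depend on $w$ if $i,j\notin C$. We may therefore use F2.

\emph{Protected and exposed gates.} Take the formula of Lemma~\ref{lem:formula}. Call a general gate \emph{exposed} to $C\in\cA$ if $V\setminus C$ lies in one of its blocks, and \emph{protected} from $C$ otherwise. No two coalitions from which a given gate is protected can cover $V$. Indeed, suppose that $C\cup C'=V$. Then $V\setminus C\subseteq C'$ belongs to $\cA$. Moreover, $V\setminus C$ meets two blocks, and so does $C\supseteq V\setminus C'$. This contradicts C2 and statement 2 of Lemma~\ref{lem:formula}. Thus F2 applies to each gate, with a family of coalitions that depends on the gate.

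\emph{Evaluation.} A wire with real value $w$ is represented by an integer near $w/\Delta$, held as a sum of shares, one for each agent. At a leaf, the owner's share is the rounded value and the other shares are zero. Sum gates are evaluated share by share. Extend the general gates to Lipschitz functions by clipping their arguments.

List the inputs of the general gates in order of use as $w_1,\dots,w_{J-1}$, and let $w_J=F(x_o)$. Just before wire $r$ is used, every agent adds to its share an independent uniform \emph{noise} from $\{1,\dots,N_r\}$. It also adds a fresh total $z_i$ as above.

At a general gate, each agent draws a uniform pad. The agents use F2, for the coalitions from which the gate is protected, to compute the rounded output of the gate minus the sum of the pads. The pads become the new shares, with agent $1$ adding the computed value to its pad. Finally, the shares of wire $J$ are published.

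Before its noise is added, the integer on wire $r$ differs from $w_r/\Delta$ by at most
\[
e_r=c_0(1+N_1+\dots+N_{r-1}),
\]
where $c_0$ depends only on $n$ and on the formula. Choose successively $N_r\ge2Je_r/\epsilon'$. Then choose $\Delta$ with $(e_J+nN_J)\Delta\le\epsilon'$, and the modulus large enough to exclude overflow. The estimate has the required accuracy.

\emph{Leakage.} Fix $C\in\cA$. Call a wire exposed if it is wire $J$ or enters a gate exposed to $C$. Condition on all the noises, so that the integers on the wires are fixed. We check that, given the entire past of the execution, the law of the next part of the view of $C$ depends only on its earlier view and on the noisy integers of the exposed wires.

At a protected gate this follows from F2, because the pad of an agent outside $C$ makes the computed value uniform. At an exposed gate, and at the final publication, the fresh totals make the shares outside $C$ uniform subject to their sum. That sum is determined by the noisy integer and the shares of $C$. The rest of the step is generated from the shares with fresh randomness. Consequently, the law of the view of $C$ depends only on its initial states, its noises, and the noisy integers of the exposed wires.

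Let $x_o$ and $x_o'$ agree on $C$ and have the same value of $F$. By statement 1 of Lemma~\ref{lem:formula}, the true values $w_r$ of the exposed wires coincide. Before the noise, the two integers on such a wire therefore differ by at most $2e_r$, whatever the earlier noises were. Fix an agent outside $C$, and use the same noises for all other agents in both executions. Couple the noises of the fixed agent wire by wire, so that the two noisy integers on an exposed wire agree except with probability $2e_r/N_r\le\epsilon'/J$. The leakage is then at most $\epsilon'$.
\end{proof}

\begin{corollary}
Let $X=I^n$, and suppose in addition that $F$ is symmetric and $F(x,\dots,x)=x$. Assume that C1 holds and that $\cA$ contains two complementary coalitions with at least two agents each. Then the statements of Theorem~\ref{thm:char} hold if and only if $F(x)=g^{-1}\big(\frac1n\sum_ig(x_i)\big)$ for a smooth $g$ with $g'>0$.
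\end{corollary}

\begin{proof}
For such an $F$ every set is separable. Conversely, C2 gives $\rho_{ik}\equiv\rho_{jk}$ for one triple of distinct indices, and symmetry gives it for all triples. The root of the tree is then complete with singleton children, and \eqref{eq:additive} yields $F=\phi(\sum_i\psi_i(x_i))$. The $F_i$ coincide on the diagonal, so the $\psi_i$ differ by constants and may be taken equal to one function $g$. The identity $\phi(ng(x))=x$ completes the proof.
\end{proof}

\begin{example}
Let $F=(x_1+x_2)(x_3+x_4)$ on $[1,2]^4$, with point-to-point channels between all agents, each observed only by its ends. Here $\rho_{12}=\rho_{34}=0$, and the other $\rho_{ij}$ equal $1/F$. If the maximal coalitions are $\{1,2\}$ and $\{3,4\}$, smooth systems achieve arbitrarily small leakage.

If they are $\{1,3\}$ and $\{2,4\}$, every regular system has leakage at least $1/2$. Removing either maximal coalition from $\cA$ restores C2. Choosing between the two resulting algorithms with a public fair coin gives leakage at most $1/2+\epsilon$, so the constant in Theorem~\ref{thm:char} is optimal. With H\"older vector fields, Theorem~\ref{thm:public} gives arbitrarily small leakage in this case as well, even if all channels are observed.
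\end{example}

\section{Conclusions}

Whether continuous time helps to protect the initial states depends on the regularity of the dynamics. For regular systems, which include the masked consensus system of \cite{Altafini1}, an exact average cannot be computed privately in full public view. Among analytic scalar functions with nonvanishing partial derivatives, these systems compute privately the same functions as discrete-time algorithms, namely those described by C1 and C2. With nonintegrable gains, or with H\"older vector fields, both conditions disappear and every continuous function on a compact box can be computed privately.

For time-dependent Lipschitz bounds of the form in Corollary~\ref{cor:threshold}, the threshold is exact. For moduli of continuity a gap remains: we have not settled the moduli that satisfy Osgood's condition $\int_0^1dr/\omega(r)=\infty$ without being Lipschitz, such as $r\log(1/r)$. We also do not know whether Proposition~\ref{prop:sim} holds for masks that are only $C^1$, or how Theorem~\ref{thm:char} extends to vector-valued functions.

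\end{document}
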